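# How Many Stack Symbols Does a Nondeterministic Stack RNN Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nondeterministic stack RNNs can recognize every context-free language (CFL), but the known construction uses a stack alphabet that grows with the grammar. Trained models are far more economical: three stack symbols have been observed to do the work of 200. In this paper, we determine how far this compression can go. First, a stack with one state and two symbols recognizes every deterministic CFL in real time, including those that no real-time Turing machine recognizes. Second, one symbol does not suffice, even with stack vectors and infinite precision. Finally, no fixed alphabet suffices for all CFLs. For every $k\ge2$, we give a linear CFL that is recognizable with $k$ stack symbols and requires at least $\sqrt k$, whatever the number of states, the vector size, and the controller size. It requires exactly $k$ unless the network relies on extraordinarily small numerical distinctions, so under this mild condition, every additional stack symbol adds recognition power.

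## 1 Introduction

Stack RNNs connect a recurrent neural network to a differentiable stack so that it can process hierarchical structure (Joulin & Mikolov, 2015). The renormalizing nondeterministic stack RNN (RNS-RNN) of DuSell & Chiang (2020; 2022) tracks all runs of a weighted pushdown automaton (PDA) whose weights the network chooses at each timestep. DuSell & Chiang (2023) proved that it can recognize all CFLs and their intersections. Their proof takes as many stack symbols as the grammar calls for, whereas computational cost limits actual models to small alphabets.

The same paper suggests that small alphabets may be less of a handicap than they appear. A real-time PDA with a fixed stack alphabet cannot recognize $w\texttt{\#}w^R$ over a large input alphabet. Yet an RNS-RNN with three stack symbols learned this language over 200 input symbols, by representing them as distributions over stacks. The effect was weaker on the Dyck language and absent on $ww^R$. This raises a question that, to our knowledge, has not been asked: is one fixed stack enough for all CFLs, if only the controller is allowed to grow?

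We show that the answer is yes for deterministic CFLs (DCFLs) and no in general. We first prove that an RNS-RNN with one state and two stack symbols can recognize any DCFL (Section 3). We then bound the information that a stack with a given alphabet can make available in a given time, which shows that two symbols are optimal (Section 4). Finally, we show that CFLs form an infinite hierarchy by the number of stack symbols they need, and that neither states nor stack vectors can substitute for symbols (Section 5).

## 2 Stack RNNs

We use the models of DuSell & Chiang (2023). An LSTM *controller*, with $\mathbf h_0=\mathbf c_0=\mathbf 0$, computes $(\mathbf h_t,\mathbf c_t)$ from its previous state, the one-hot input symbol $w_t$, and the previous stack *reading* $\mathbf r_{t-1}$.

### 2.1 Stack modules

The **RNS-RNN** has a state set $Q$ and a stack alphabet $\Gamma$. A *run* starts in state $q_0$ with one cell holding $\bot\in\Gamma$. At each timestep, depending on its state and top symbol, it changes state and either pushes a symbol, replaces the top symbol, or pops. The bottom cell cannot be popped, and the symbol $\bot$ may be reused elsewhere. The transition weights at time $t$ are $\Delta[t]=\exp(\mathbf W_{\rm a}\mathbf h_t+\mathbf b_{\rm a})$, and the weight of a run is the product of its transition weights. The entry $\mathbf r_t[(q,x)]$ is the fraction of the total weight carried by runs that are in state $q$ with $x$ on top. We write "RNS $|Q|$-$|\Gamma|$" for a model of this size.

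The **vector RNS-RNN** (VRNS-RNN) attaches a vector $\mathbf v_t=\sigma(\mathbf W_{\rm v}\mathbf h_t+\mathbf b_{\rm v})$ to each cell pushed at time $t$, and a fixed vector to the bottom cell. Replacing a symbol keeps its vector. In the numerator of the reading, each run's weight is multiplied by its top vector.

The **superposition stack** (Joulin & Mikolov, 2015) is a stack of vectors, updated by interpolating the results of a push, a no-op, and a pop. Its reading is the top vector.

### 2.2 Language recognition

**Definition 1** (DuSell & Chiang, 2023). A network *recognizes* $L$ if, after it reads $w\cdot\texttt{EOS}$, an output layer $y=\sigma(\mathbf W_2\,\sigma(\mathbf W_1\mathbf h_{|w|+1}+\mathbf b_1)+\mathbf b_2)$ satisfies $y>\frac12$ iff $w\in L$.

As in their proofs, arithmetic is exact and parameters may be any real numbers or $\pm\infty$. We set $0\cdot\infty=0$, and we require that no input produce $\infty-\infty$, an infinite transition weight, or a zero denominator.

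**Definition 2.** A network has *margin* $\mu(n)$ if, on inputs of length at most $n$, the number $y-\frac12$ and every value that is multiplied by an infinite parameter are either zero or at least $\mu(n)$ in magnitude. It is *well conditioned* if it has margin $2^{-p(n)}$, where $p(n)\ge1$ and $\log p(n)=O(n^\epsilon)$ for every $\epsilon>0$.

This is a weak requirement. The constructions of DuSell & Chiang (2023) have margin $2^{-O(n)}$, and even margin $2^{-n^{\log n}}$ is allowed.

## 3 Deterministic languages

In this section, we show that the smallest stack with a non-constant reading handles every DCFL.

**Proposition 1.** *Every DCFL is recognized by an RNS 1-2 with constant margin. So is every Boolean combination of DCFLs, and every language of a real-time deterministic automaton with any number of stacks.*

Encoding symbols as distributions does not by itself prove this. A deterministic PDA (DPDA) may pop unboundedly many symbols between two input symbols, while each run of an RNS-RNN pops at most one. Indeed, some DCFLs are beyond all real-time multitape Turing machines (Rosenberg, 1967). Cole (1971) and Courcelle (1977) recognized all DCFLs in real time by giving a machine the ability to jump down its stack. We need to implement any finite repertoire of such jumps on one fixed device, with no slowdown.

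*Proof sketch.* A distribution over binary stacks can represent a binary tree, each stack spelling out a path from the root. Nondeterminism lets the controller copy a subtree of any size in constant time. We use this to keep a table of snapshots, one for each place on the DPDA's stack that the next $2R$ input symbols could expose. There are only polynomially many such places, so a table operation takes $O(\log R)$ timesteps. A block of $R$ input symbols needs a constant number of table operations, so for large $R$ the simulation keeps pace with the input. The full proof is in Appendix A. ∎

A tape can be simulated by two stacks, and multitape Turing machines recognize palindromes in real time (Galil, 1978). So an RNS 1-2 recognizes $ww^R$ over any alphabet. The failure that DuSell & Chiang (2023) observed on this language is therefore not forced by the size of the stack module.

## 4 Capacity

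We now turn to lower bounds. Hartmanis & Stearns (1965) proved limits on real-time Turing machines by counting the prefixes that short suffixes can distinguish. Moore (1998) applied this kind of argument to finite-dimensional analog recognizers using VC dimension. We follow their approach. The new issue is that the state of a nondeterministic stack has unbounded dimension, and exponentially many of its coordinates can affect the next $\ell$ readings.

**Definition 3.** Let $\nu_L(\ell)$ be the number of distinct sets $\{v : |v|\le\ell,\ uv\in L\}$ as $u$ ranges over all strings. Let $\nu_L(\ell,n)$ be the same count restricted to $|u|\le n-\ell$.

**Proposition 2.** *Suppose an RNS-RNN or VRNS-RNN with stack alphabet $\Gamma$ recognizes $L$.*

*(a) We have $\log\nu_L(\ell)=O(\ell^7|\Gamma|^{2\ell})$.*

*(b) If the network has margin $2^{-p(n)}$ with $p(n)\ge 1$, then $\log\nu_L(\ell,n)=O\big(\ell^3|\Gamma|^{\ell}\log(n+p(n))\big)$.*

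*Both bounds hold with $|\Gamma|=1$ for an LSTM with finitely many superposition stacks.*

The number of states, the vector size, and the controller affect only the hidden constants.

*Proof sketch.* In $\ell$ timesteps, a run can expose only its top $\ell+1$ cells. So a prefix influences the output only through $O(\ell^2|\Gamma|^\ell)$ real numbers. Part (a) follows from a VC dimension bound for programs with exponentiation. For (b), we replace the exponential function with a polynomial and count sign patterns. The full proof is in Appendix B. ∎

We apply this bound to two relaxations of $w\texttt{\#}w^R$. Let $[k]=\{0,\dots,k-1\}$.

**Subseq$_k$** The language $\{u\texttt{\#}v \mid u,v\in[k]^*$ and $v^R$ is a subsequence of $u\}$.

**Substr$_k$** The language $\{u\texttt{\#}v \mid u,v\in[k]^*$ and $v^R$ is a contiguous substring of $u\}$.

The first is a DCFL: push $u$, and for each symbol of $v$, pop until a copy of it has been removed.

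**Proposition 3.** *No RNS-RNN or VRNS-RNN with $|\Gamma|=1$ recognizes* Subseq$_8$. *Neither does any LSTM with finitely many superposition stacks.*

*Proof.* Karandikar et al. (2015, Theorem 1.2) showed that, for $k,\ell>1$, strings over $[k]$ have more than $2^{(\ell/k)^{k-1}\log_2(\ell/k)}$ distinct sets of subsequences of length at most $\ell$. The prefixes $u\texttt{\#}$ therefore give $\log\nu_L(\ell)=\Omega(\ell^7\log\ell)$ for $L=\text{Subseq}_8$. This contradicts Proposition 2(a). ∎

A larger module can imitate a smaller one by giving its extra transitions weight zero. So **the RNS $|Q|$-$|\Gamma|$ architecture can recognize all DCFLs if and only if $|\Gamma|\ge2$.**

Proposition 3 also supports the comparison that DuSell & Chiang (2024) drew between superposition stacks and real-time DPDAs: both miss some DCFLs. This limitation differs from the blurring analyzed by Kaszás et al. (2026), since it persists with exact actions and infinite precision.

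## 5 Nondeterministic languages

The language Substr$_k$ is generated by the linear grammar $S\to iS\mid X$, $X\to iXi\mid Y$, $Y\to iY\mid\texttt{\#}$, where $i\in[k]$. Although it closely resembles Subseq$_k$, its alphabet cannot be compressed to a fixed size.

**Proposition 4.** *Let $k\ge2$. An RNS 5-$k$ recognizes* Substr$_k$ *with constant margin. Every RNS-RNN or VRNS-RNN that recognizes it has $|\Gamma|\ge\sqrt k$, and every well-conditioned one has $|\Gamma|\ge k$. The same two lower bounds hold for an unambiguous CFL.*

*Proof sketch.* The PDA guesses a substring of $u$, pushes it, and matches it against $v$. For the lower bounds, de Bruijn sequences give $2^{\Omega(k^\ell)}$ prefixes of length $O(k^\ell)$ with distinct sets of length-$\ell$ substrings, and we apply Proposition 2. The full proof is in Appendix C. ∎

Thus, with no assumption on margins, networks with $k^2+1$ stack symbols are strictly more powerful than networks with $k$. Among well-conditioned networks, $k+1$ symbols are strictly more powerful than $k$. Moreover, Proposition 1 cannot be extended from deterministic to unambiguous languages.

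## 6 Conclusion

We showed that two stack symbols are necessary and sufficient for RNS-RNNs to recognize all DCFLs, while CFLs require unboundedly many, even with stack vectors. Our results concern expressivity. The constructions use infinite parameters, the controller in Proposition 1 is very large, and we make no claim that training finds them. We leave open whether an ill-conditioned network can recognize Substr$_k$ with fewer than $k$ symbols.

## A Proof of Proposition 1

Throughout this section, $|Q|=1$ and $\Gamma=\{\mathtt a,\mathtt b\}$. The bottom cell holds $\mathtt a$, but we write it as $\bot$ for clarity.

### A.1 Finite controllers

Let $\rho_t$ be the fraction of weight with $\mathtt b$ on top at time $t$. Then $\rho_0=0$, and we set $\rho_{-1}=0$. A *finite controller* has finitely many states and updates them by
$$s_t=\delta(s_{t-1},w_t,\rho_{t-2}),$$
where $w_{|w|+1}=\texttt{EOS}$. It emits nonnegative weights $\Delta[t]$ that depend only on $s_t$, and it accepts if $s_{|w|+1}$ is an accept state.

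**Lemma 5.** *Suppose that, on all inputs, a finite controller keeps the total run weight positive and all $\rho_t$ in one finite set $\mathcal R$. Then an RNS 1-2 with constant margin recognizes its language.*

*Proof.* Set all forget gates to 0. Each hidden unit then equals $o\tanh(ig)$, where $i$ and $o$ are its input and output gates and $g$ is its candidate value.

For each $\rho\in\mathcal R$, include a *sensor* unit with $i=o=1$ and $g=\tanh(H(\rho_{t-1}-\rho+\eta))$, where $\eta>0$ is smaller than every gap in $\mathcal R$. Consider the square matrix of sensor values, indexed by $\rho_{t-1}$ and $\rho$. As $H\to\infty$, it tends to the matrix with entries $\tanh 1$ when $\rho_{t-1}\ge\rho$ and $-\tanh1$ otherwise, which is invertible. So for some finite $H$, there are linear forms $\phi_\rho$ in the sensors with $\phi_\rho(\mathbf h_t)=\mathbb I[\rho_{t-1}=\rho]$ for $t\ge1$. Also, $\phi_\rho(\mathbf h_0)=0$.

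Next, include two kinds of *state units*. Both have $i=\mathbb I[w_t=x]$, obtained with weights $\pm\infty$ on the one-hot input.

- For each input symbol $x$, one unit represents $\delta(s_0,x,0)$. It has $g=\tanh1$, and its output gate has weight $-\infty$ from every state unit.
- For each triple $(s,x,\rho)$, one unit represents $\delta(s,x,\rho)$. It has $g=\tanh\phi_\rho(\mathbf h_{t-1})$, and its output gate has weight $-\infty$ from every state unit that represents a state other than $s$.

The remaining output gate parameters are zero, so $o\in\{0,\frac12\}$. By induction, at each $t\ge1$ exactly one state unit is nonzero. It represents $s_t$ and equals $\tau=\frac12\tanh(\tanh1)$. To make it emit a transition weight $\omega$, set the corresponding entry of $\mathbf W_{\rm a}$ to $(\log\omega)/\tau\in[-\infty,\infty)$. All other action parameters are zero.

Finally, let $z$ be the sum of the accepting state units minus the sum of the other state units, and let $y=\sigma(\sigma(z)-\frac12)$. Then $z=\pm\tau$, and infinite parameters multiply only $0$, $1$, and $\tau$, so the margin is constant. ∎

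### A.2 Trees on the stack

Write stacks with the top on the left, and write the runs at a given time as a formal weighted sum of stacks. One timestep can apply any substitution $(\mathtt a\mapsto\alpha,\ \mathtt b\mapsto\beta)$ to the first symbol of every stack, where $\alpha$ is a nonnegative combination of $\varepsilon,\mathtt a,\mathtt b,\mathtt{aa},\mathtt{ba}$, and $\beta$ is one of $\varepsilon,\mathtt a,\mathtt b,\mathtt{ab},\mathtt{bb}$. We use these prefix substitutions to rearrange trees, as in Thompson's groups (Cannon et al., 1996).

Fix a finite set $\Lambda\subset(0,1)$ of *atoms* containing $\frac12$. A *tree* is an atom or a pair of trees. Its *code* is
$$\overline\lambda=\lambda\,\mathtt{aa}\bot+(1-\lambda)\,\mathtt{ba}\bot,\qquad \overline{(A,B)}=\tfrac12\,\mathtt{aa}\overline A+\tfrac12\,\mathtt{ba}\overline B.$$
Every code has total weight 1. Atoms use the device that DuSell & Chiang (2023) observed in trained networks: storing a symbol as a probability.

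A *pattern* is a binary tree with variables at its leaves. A *rule* $P\to P'$ consists of two patterns such that $P$ has distinct variables and $P'$ uses only variables of $P$, possibly omitting or repeating some. Rules apply at the root.

**Lemma 6.** *A finite controller can do each of the following:*

1. *turn the initial stack into the code of $\frac12$;*
2. *apply a fixed rule to the encoded tree, provided the tree matches it;*
3. *read $\lambda$ from a tree $(\lambda,C)$, leaving the tree unchanged;*
4. *change $(\lambda,C)$ to $(\lambda',C)$, given $\lambda$ and $\lambda'$.*

*The number of timesteps is independent of $\Lambda$ and of the tree. The total weight stays positive, and the readings lie in a finite set.*

*Proof.* We start with three operations on trees.

- **Swap**, $(A,B)\to(B,A)$, is $(\mathtt a\mapsto\mathtt b,\ \mathtt b\mapsto\mathtt a)$.
- **Copy**, $A\to(A,A)$, is $(\mathtt a\mapsto\mathtt{aa},\ \mathtt b\mapsto\mathtt{ab})$ followed by $(\mathtt a\mapsto\frac12\mathtt{aa}+\frac12\mathtt{ba},\ \mathtt b\mapsto0)$.
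- **Drop**, $(A,B)\to A$, is $(\mathtt a\mapsto2\varepsilon,\ \mathtt b\mapsto0)$ followed by $(\mathtt a\mapsto\varepsilon,\ \mathtt b\mapsto0)$.

Applying the two copy steps to $\bot$ proves (1).

For formal sums $U,V,W$, write $[U,V,W]=\mathtt{aa}U+\mathtt{ab}V+\mathtt bW$. Direct substitution verifies the following table.

| Name | Steps | Effect |
|---|---|---|
| pad | swap; $(\mathtt a\mapsto\mathtt{aa},\ \mathtt b\mapsto\mathtt b)$; swap | $[U,V,W]\to[U,V,\mathtt aW]$ |
| turn | $(\mathtt a\mapsto\varepsilon,\ \mathtt b\mapsto\mathtt{bb})$; swap | $[U,\mathtt aV,W]\to[V,W,U]$ |
| flip | $(\mathtt a\mapsto\varepsilon,\ \mathtt b\mapsto\mathtt{ab})$ | $[\mathtt aU,V,W]\to[U,W,V]$ |
| open | $(\mathtt a\mapsto4\varepsilon,\ \mathtt b\mapsto2\mathtt b)$ | $\overline{((A,B),C)}\to[\mathtt a\overline A,\mathtt a\overline B,\mathtt a\overline C]$ |
| close | $(\mathtt a\mapsto\frac14\mathtt{aa},\ \mathtt b\mapsto\frac12\mathtt b)$ | undoes open |

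The sequence pad, turn, turn, pad, which we call **cycle**, acts as
$$[\mathtt aU,\mathtt aV,\mathtt aW]\to[\mathtt aU,\mathtt aV,\mathtt{aa}W]\to[V,\mathtt{aa}W,\mathtt aU]\to[\mathtt aW,\mathtt aU,V]\to[\mathtt aW,\mathtt aU,\mathtt aV].$$
The sequence pad, flip, turn, pad acts as
$$[\mathtt aU,\mathtt aV,\mathtt aW]\to[\mathtt aU,\mathtt aV,\mathtt{aa}W]\to[U,\mathtt{aa}W,\mathtt aV]\to[\mathtt aW,\mathtt aV,U]\to[\mathtt aW,\mathtt aV,\mathtt aU].$$
These are a 3-cycle and a transposition. Together with open and close, they let us permute $A,B,C$ arbitrarily in $((A,B),C)$.

For (2), let $T$ match $P$, and identify patterns with their instances. We show that $T$ can be transformed into $(P',T)$, by induction on $P'$ and for all $P$ at once. A final drop then applies the rule.

- If $P'$ is a variable, copy to get $(T,T)$. A permutation and a drop turn $((A,B),T)$ into either $(A,T)$ or $(B,T)$. Repeat this along the variable's path in $P$.
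- If $P'=(P_1,P_2)$, use the hypothesis to get $(P_1,T)$. This matches $(Y,P)$ for a fresh variable $Y$, so the hypothesis also gives $(P_2,(P_1,T))$. A swap and a permutation give $((P_1,P_2),T)$.

For (3), open turns $\overline{(\lambda,C)}$ into $[2\lambda\mathtt a\bot,\ 2(1-\lambda)\mathtt a\bot,\ \mathtt a\overline C]$. After one cycle, the reading is $2(1-\lambda)/3$, which identifies $\lambda$. Two more cycles and a close restore the tree, and they take long enough for the delayed reading to reach the controller.

For (4), do the same, but multiply the weight of the stacks beginning with $\mathtt b$ by $(1-\lambda')/(1-\lambda)$ after the first cycle, and by $\lambda'/\lambda$ after the second. Each rescaling is one replace step.

No step pops the bottom cell or removes all the weight. Since every code has weight 1, each reading is determined by the step being executed and at most two atoms. ∎

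### A.3 Jumps in a deterministic PDA

Every DCFL has a DPDA with a permanent bottom marker and no infinite $\varepsilon$-loops, which never blocks, and whose state, when it is ready to read, tells whether the input so far is accepted (Hopcroft & Ullman, 1979, §10.2). For each state $q$ and stack symbol $z$, follow the $\varepsilon$-moves from $q$ on the one-symbol stack $z$. If they erase $z$, replace them with one $\varepsilon$-move that pops $z$. Otherwise, merge them into the next reading move, and call $(q,z)$ *stable*.

This yields a DPDA $M$ in a standard normal form. Every $\varepsilon$-move pops one symbol, and acceptance depends on the stable pair reached at the end of the input. Let $c$ be its number of states, and let $\kappa\ge1$ bound the stack growth in one move.

Fix a block length $R$, to be chosen later, and let $K=\kappa R$. We write the stack of $M$ from bottom to top as $\gamma_1\cdots\gamma_h\beta$. Each *chunk* $\gamma_i$ has length $K$, and the *buffer* $\beta$ has length between 1 and $K$.

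For $\gamma=\gamma_1\cdots\gamma_h$, define a graph $G(\gamma)$ on vertices $1,\dots,h+1$. For each $j\ge2$ and state $q$, start $M$ in state $q$ on the stack $\gamma_1\cdots\gamma_{j-1}$. It becomes stable in some state $q'$ with stack $\gamma_1\cdots\gamma_{i-1}\beta'$, where $i<j$ and $\beta'$ is a nonempty prefix of $\gamma_i$. Add an edge $j\to i$ labeled $(q,q',\beta')$.

Each vertex has at most $c$ out-neighbors. This alone would allow exponentially many vertices within a given distance, but there are only polynomially many.

**Lemma 7.** *At most $(r+1)^c$ vertices are reachable from $h+1$ in at most $r$ steps.*

*Proof.* Because $\varepsilon$-moves pop one symbol at a time,
$$j\to i\ \text{ and }\ i<j'\le j\quad\text{imply}\quad j'\to i. \tag{1}$$
Indeed, the computation that defines $j\to i$ passes through the stack $\gamma_1\cdots\gamma_{j'-1}$ in some state.

It follows that $\operatorname{dist}(j',i)\le\operatorname{dist}(j,i)$ whenever $i\le j'\le j$. For if $j'>i$, any path from $j$ to $i$ has an edge $j_1\to j_2$ with $j_2<j'\le j_1$, and (1) gives $j'\to j_2$.

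Fix a reachable target $i$. By this monotonicity, we get a shortest path from $h+1$ to $i$ by always moving to the smallest out-neighbor that is at least $i$. Define the *rank* of a step as the number of out-neighbors of its starting vertex that are less than $i$. Ranks lie in $\{0,\dots,c-1\}$, and the sequence of ranks determines the path. By (1), each out-neighbor below $i$ is also an out-neighbor of the next vertex on the path, so the ranks never decrease. A nondecreasing sequence of length at most $r$ is determined by $c$ multiplicities, each between 0 and $r$. ∎

The *view* of $\gamma$ consists of the vertices within distance $2R$ of $h+1$, together with the labeled edges leaving those at distance less than $2R$. Let
$$d=\lceil\log_2((2R+1)^c+1)\rceil.$$
A view does not record vertex numbers. Instead, $h+1$ is named 0, and its other vertices have distinct names in $\{1,\dots,2^d-1\}$, assigned below. So there are finitely many views. They have two properties.

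**Lookahead.** *The state, buffer, and view suffice to simulate $M$ on the next $2R$ input symbols.* Represent state $q$ and stack $\gamma_1\cdots\gamma_{j-1}\beta$ by $(q,j,\beta)$, starting with $j=h+1$. For each input symbol, apply the reading move and subsequent $\varepsilon$-moves to $\beta$. If $\beta$ becomes empty in state $q$, follow the edge $j\to i$ labeled $(q,q',\beta')$ to the stable configuration $(q',i,\beta')$. Each symbol uses at most one edge.

**Extension.** *The view of $\gamma\gamma_{h+1}$ is determined by $\gamma_{h+1}$ and the view of $\gamma$.* The graph gains only vertex $h+2$ and its edges. Each defining computation either becomes stable within $\gamma_{h+1}$, giving an edge to $h+1$, or erases that chunk and continues along an edge of $h+1$. Hence $\operatorname{dist}(h+2,i)\ge\operatorname{dist}(h+1,i)$ for $i\le h+1$, so every old vertex and edge needed for the new view is in the old one. Let $s$ be the least nonzero name unused in the old view, which exists by Lemma 7. Vertex $h+1$ is renamed $s$ if it remains in view, and the other surviving vertices keep their names.

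### A.4 The simulation

Assign a distinct atom to each view, with $\frac12$ for the view of the empty chunk sequence. A *frame* is a complete binary tree of depth $d$ whose $2^d$ leaf positions, called *slots*, hold trees. Define a frame $F(\gamma)$ inductively.

- In $F(\varepsilon)$, every slot holds $\frac12$.
- To obtain $F(\gamma\gamma_{h+1})$ from $F(\gamma)$, put a copy of $F(\gamma)$ itself in slot $s$, where $s$ is the name chosen above. Then put the atom for the new view in slot 0.

By induction, slot 0 of $F(\gamma)$ holds the view of $\gamma$, and for every vertex $j\le h$ in that view, the slot with the name of $j$ holds $F(\gamma_1\cdots\gamma_{j-1})$.

The stack module encodes a tree $(F,Z)$, where $F$ is the current frame and $Z$ is arbitrary. The following operations use path copying from persistent data structures (Driscoll et al., 1989), implemented with a zipper (Huet, 1997). Where two rules are given, the bits of the slot number choose between them.

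- **Initialize.** Create $\frac12$, copy it, and apply $(A,Z)\to((A,A),Z)$ $d$ times.
- **Replace the frame with the contents of a slot.** Apply $((A,B),Z)\to(A,Z)$ or $(B,Z)$, $d$ times.
- **Read or write slot 0.** Apply $((A,B),Z)\to(A,(B,Z))$ $d$ times, read or write the atom, and apply the inverse rule $d$ times.
- **Copy the frame into one of its slots.** Apply $(X,Z)\to(X,(X,Z))$. Descend $d$ times with $((A,B),(X,Z))\to(A,(X,(B,Z)))$ or $(B,(X,(A,Z)))$. Apply $(A,(X,Z))\to(X,Z)$. Ascend $d$ times with $(A,(B,Z))\to((A,B),Z)$ or $((B,A),Z)$, taking the bits in reverse order.

By Lemma 6, each operation takes $O(d)$ timesteps, with an absolute constant.

Suppose the controller holds the state, buffer, and view of a configuration of $M$, and the module holds its frame. The controller processes a stored block of $R$ input symbols as follows.

1. By lookahead, it computes the resulting configuration $(q',j,\beta')$. Here $|\beta'|\le K+\kappa R=2K$.
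2. If $j\ne h+1$, it replaces the frame with the contents of the slot for $j$ and reads slot 0. It now has the frame and view of $\gamma_1\cdots\gamma_{j-1}$.
3. If $|\beta'|>K$, it makes the first $K$ symbols of $\beta'$ a new chunk. It computes the extended view, copies the frame into slot $s$, and writes the new view in slot 0.

This restores the invariant. The controller's own calculations are functions on finite sets and take no extra time. So a block takes $O(d)=O(c\log R)$ timesteps. Choose $R$ so that processing a block and initialization each take at most $R$ timesteps.

The controller initializes while the first block arrives. It then processes each block while storing the next, using no-ops for spare timesteps. Until a block is finished, it also retains the state, buffer, and view from before that block. These are never more than $2R$ stored symbols behind the input. When $\texttt{EOS}$ arrives, lookahead therefore determines immediately whether $M$ accepts. Lemma 5 converts this finite controller into an RNS 1-2.

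For a Boolean combination of $m$ DCFLs, run $m$ simulations with a common $R$, using the tree $(F_1,(F_2,\dots,(F_m,\frac12)\cdots))$. One rule exchanges $F_1$ with any $F_i$, in time depending only on $m$. So a block still takes $O(\log R)$ timesteps, with a constant independent of $R$.

For a real-time deterministic automaton with $m$ stacks, likewise keep a buffer, view, and frame for each stack. Each graph now has only the edges $j\to j-1$, labeled $\gamma_{j-1}$, so each view has at most $2R+1$ vertices. The state, buffers, and views jointly determine the next $2R$ moves, and the same schedule applies. ∎

## B Proof of Proposition 2

Constants in this section may depend on the network. We treat the VRNS-RNN; for the RNS-RNN, omit the vectors. Stacks are again written with the top on the left.

### B.1 Summarizing a prefix

For nonempty $s\in\Gamma^*$, let $A_t(q,s)$ be the total weight of runs that, at time $t$, are in state $q$ with a stack beginning with $s$. For $1\le i\le|s|$, let $V_t(q,s,i)$ be the same sum with each weight multiplied by the vector in cell $i$. Call these the *marginals of length $|s|$*. The marginals of length 1 determine $\mathbf r_t$.

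Let $\mathrm{repl}$, $\mathrm{pop}$, and $\mathrm{push}$ denote the entries of $\Delta[t+1]$. For $z\in\Gamma$ and $s\in\Gamma^*$,
$$A_{t+1}(r,zs)=\sum_{q,x}A_t(q,xs)\,\mathrm{repl}(q,x,r,z)+\sum_{q,x}A_t(q,xzs)\,\mathrm{pop}(q,x,r)+\Pi,$$
where
$$\Pi=\begin{cases}\sum_qA_t(q,s)\,\mathrm{push}(q,s_1,r,z)&s\neq\varepsilon\\ \sum_{q,x}A_t(q,x)\,\mathrm{push}(q,x,r,z)&s=\varepsilon.\end{cases}$$
The recurrence for $V_{t+1}(r,zs,i)$ is the same, with $V_t$ taken at cells $i$, $i+1$, and $i-1$ in the three terms. The exception is $i=1$, where the last term is $\Pi\,\mathbf v_{t+1}$. So each marginal of length $j$ is computed in $O(1)$ operations from previous marginals of length at most $j+1$.

Given a prefix $u$, let $\theta(u)\in\mathbb R^D$ list the LSTM state and all marginals of length at most $\ell+1$ after reading $u$, together with the network's finite parameters. Then
$$D=O\Big(\sum_{j\le\ell+1}j|\Gamma|^j\Big)=O(\ell^2|\Gamma|^\ell).$$
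For superposition stacks, list the top $\ell+1$ vectors of each stack instead. These obey a recurrence of the same kind, and $D=O(\ell)$.

One program now decides whether $uv\in L$ from $\theta(u)$ and $v$, for all $|v|\le\ell$, by continuing the network's computation. It evaluates $\sigma$ and $\tanh$ using $\exp$. It handles an infinite parameter by testing the sign of the value multiplied by it, and it rejects if an operation is undefined. The program uses $O(\ell D)$ operations, including $O(\ell)$ exponentials and $O(\ell)$ comparisons. Its arithmetic depth is $O(\ell)$.

### B.2 Arbitrary networks

We use the following form of the bound of Karpinski & Macintyre (1997), given by Anthony & Bartlett (1999, Theorem 8.14). Suppose a family of classifiers with $D$ real parameters is computed by a program with at most $T$ arithmetic operations, comparisons, and exponentials, of which at most $E$ are exponentials. Then its VC dimension is at most
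$$(D(E+1))^2+11D(E+1)\big(T+\log_2(9D(E+1))\big).$$

Regard $\theta$ as the parameters and $v$ as the input. The VC dimension is $O(\ell^2D^2)$. There are $2^{O(\ell)}$ suffixes, so the Sauer–Shelah lemma gives
$$\log\nu_L(\ell)=O(\ell^3D^2)=O(\ell^7|\Gamma|^{2\ell}).$$
This proves (a).

### B.3 Networks with a margin

Consider executions with $|u|\le n-\ell$, and put $p=p(n)$. Hidden units and readings have magnitude at most 1, and memory cells have magnitude at most $n+1$. Every nonzero transition weight lies between two positive constants. Consequently:

- all values computed by the program have magnitude at most $2^{O(n)}$;
- all divisors are at least $2^{-O(n)}$;
- all arguments of $\exp$ have magnitude $O(n)$.

Replace $\exp$ with its Taylor polynomial of degree $J$. Once $J$ exceeds a suitable multiple of $n$, its error is at most $2^{-J}$ at all points within distance 1 of these arguments. In each sign test for an infinite parameter, and in the final test of $y-\frac12$, treat values of magnitude at most $2^{-p-1}$ as zero.

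Suppose the operands of an operation have error at most $\delta$, where $\delta$ is less than 1 and less than half the lower bound on divisors. Then the result has error at most $2^{O(n)}\delta+2^{-J}$. Since the depth is $O(\ell)$, all errors are at most $2^{O(n\ell)-J}$ as long as the two programs take the same branches. Choose $J=O(n\ell+p)$ large enough that this bound meets the conditions on $\delta$ and is less than $2^{-p-1}$. By the margin assumption and induction along the execution, the programs do take the same branches and return the same answer.

For fixed $v$, the modified program is a decision tree with $2^{O(\ell)}$ nodes. Each node tests the sign of a rational function of $\theta$. Each operation multiplies the maximum degree of numerators and denominators by at most $\max(2,J)$, so these have degree $J^{O(\ell)}$. Thus the answers for all suffixes are determined by the signs of $S=2^{O(\ell)}$ polynomials in $D$ variables, of degree at most $G=J^{O(\ell)}$.

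We may assume $S\ge D$. Such polynomials realize at most $(8eGS/D)^D$ sign vectors in $\{-,0,+\}^S$ (Warren, 1968; Goldberg & Jerrum, 1995). Hence
$$\log\nu_L(\ell,n)=O(D\ell\log J)=O\big(\ell^3|\Gamma|^\ell\log(n+p(n))\big).$$
This proves (b). ∎

## C Proof of Proposition 4

**Upper bound.** Let $\Gamma=[k]$ with $\bot=0$, and use states $q_0,q_1,q_2,q_3,q_{\rm trap}$. Give the following transitions weight 1, and all others weight 0. The stack is unchanged unless stated otherwise.

- On $i\in[k]$: stay in $q_0$; go from $q_0$ or $q_1$ to $q_1$, pushing $i$; go from $q_1$ or $q_2$ to $q_2$; stay in $q_3$, popping $i$; or stay in $q_{\rm trap}$.
- On $\texttt{\#}$: go from $q_0$, $q_1$, or $q_2$ to $q_3$; or go from $q_0$ or $q_{\rm trap}$ to $q_{\rm trap}$.
- On $\texttt{EOS}$: stay in the same state.

The runs that enter $q_3$ after $u\texttt{\#}$ hold exactly the substrings of $u$ above the bottom cell. Such a run survives $v$ iff $v^R$ is a suffix of its substring. Before the first $\texttt{\#}$, there is a run in $q_0$ and none in $q_3$. After it, there is exactly one run in $q_{\rm trap}$, and all others are in $q_3$. A second $\texttt{\#}$ kills the runs in $q_3$. So the fraction $f$ of weight in $q_3$ is at least $\frac12$ on members of Substr$_k$ and is 0 otherwise.

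The LSTM has forget gates 0 and all other gates 1. For each input symbol $x$, one unit equals $\tanh(\tanh\mathbb I[w_t=x])$ and has action weight $-\infty$ to each transition not allowed on $x$. One more unit computes $z=\tanh(\tanh(f-\frac14))$ from the reading. Then $y=\sigma(\sigma(z)-\frac12)$ recognizes the language with constant margin.

**Lower bounds.** Let $L=\text{Substr}_k$ and $\ell\ge2$. There are $(k!)^{k^{\ell-2}}/k^{\ell-1}$ cyclic de Bruijn sequences of order $\ell-1$ over $[k]$ (van Aardenne-Ehrenfest & de Bruijn, 1951). Unroll each into a string $u$ of length $k^{\ell-1}+\ell-2$ that begins with $0^{\ell-1}$ and contains every string of length $\ell-1$ exactly once.

The set of length-$\ell$ substrings of $u$ determines $u$: starting from $0^{\ell-1}$, each window of length $\ell-1$ has at most one continuation. So the prefixes $u\texttt{\#}$ are pairwise distinguished by suffixes of length $\ell$. For some $n=O(k^\ell)$, we therefore have
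$$\log\nu_L(\ell)\ge\log\nu_L(\ell,n)=\Omega(k^\ell). \tag{2}$$
As $\ell\to\infty$, Proposition 2(a) forces $|\Gamma|^2\ge k$. If the network is well conditioned, then $\log(n+p(n))\le2^{o(\ell)}$, and Proposition 2(b) forces $|\Gamma|\ge k$.

**An unambiguous language.** Let $L$ be generated by
$$S\to{\circ}\,T^i\,S\,i\quad(i\in[k]),\qquad S\to{\bullet}\,X\,\texttt{\#},\qquad T\to{\bullet}\mid{\circ}\,T^k,\qquad X\to\varepsilon\mid{\circ}X\mid{\bullet}X.$$
The variable $T$ unambiguously generates the prefix-free set of preorder encodings of full $k$-ary trees. The digits after $\texttt{\#}$ determine the sequence of $S$-rules, and prefix-freeness then determines the span of every $T$. So the grammar is unambiguous.

If $u$ encodes a tree, then $u\texttt{\#}v\in L$ iff $v^R$ is the path from the root to a leaf. Consider trees that are complete down to depth $\ell-1$, where each node at that depth is either a leaf or the parent of $k$ leaves. There are $2^{k^{\ell-1}}$ of them, their encodings have length $O(k^\ell)$, and their sets of leaf paths are distinct. So (2) holds for this language too, and both lower bounds follow. ∎
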